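# The Price of Personalization with Coupled Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal regret, including its leading constant, for optimizing a known engineering function plus the unknown utilities of several users. Each utility is a smooth Gaussian process observed through that user's noisy feedback. Over a known horizon $T$, the least expected regret is $(\mathbf E\kappa+o(1))\sqrt T$, where $\kappa$ is the value of a semidefinite program built from the Hessian at the optimizer. The constant lies between the $\ell_2$ and $\ell_1$ norms of the users' individual prices, and it equals the $\ell_1$ norm only when the users are uncoupled. To benefit from coupling, an algorithm must coordinate its exploration: in a vehicle platoon with nearest-neighbor coupling and an interior optimizer, every asymptotically optimal algorithm moves all the gaps in one collective mode. The result extends to recurrent changes of the engineering function. For one user, it gives the exact constant of ordinary Bayesian optimization.

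## 1 Introduction

A system that adapts to people has to experiment on them. To learn which gap a rider prefers, a platoon controller must try gaps that it believes to be slightly wrong, and these trials cost both comfort and engineering performance.

Simonetto, Dall'Anese, Monteil, and Bernstein [1] model this task as the maximization of a known engineering function plus an unknown utility drawn from a Gaussian process (GP). They bound the regret of an approximate upper confidence bound method. In their platooning example, each rider reports on one gap, while a non-diagonal engineering cost ties the gaps together. The leading term of their bound does not depend on that cost.

This paper asks: *how much does it cost to learn the users, and does the known coupling between them raise or lower that cost?* Either answer is plausible. Coupling resists an experiment on a single user, and it spreads one user's estimation error to the others. It also makes some joint experiments cheap.

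The contributions are the following.

- We find the first-order optimal expected regret over all algorithms (Theorem 1). The objective need not be concave, and its optimizer may lie on the boundary.
- We prove that coupling at the optimizer always lowers the constant (Theorem 2). For $m$ users with one free coordinate each and noise level $\sigma$, the regret ranges from $\sigma m\sqrt T$ down to $\sigma\sqrt{mT}$.
- We show that the scatter matrix of the decisions of any asymptotically optimal algorithm must approach the solution set of the semidefinite program (Theorem 3).
- We extend the exact constant to recurrent changes with distinct operating points (Theorem 4), and we evaluate it for platoons.

For a single GP, the bounds of [2] were sharpened by Scarlett [3] to $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ in one dimension. High-probability $O^*(\sqrt T)$ bounds in every dimension appear in [4,5], and nearly tight bounds in expectation appear in [6]. Here $O^*$ hides powers of $\log T$. Feedback on separate components or users is studied in [7,8]. To our knowledge, the optimal leading constant has not been identified even for one user in one dimension.

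Several ideas used here come from elsewhere. The trade-off between dispersing decisions and estimating a slope underlies the $\sqrt T$ lower bounds of [9,10]. Early, designed excitation is advocated in [11,12]; the latter minimizes an approximation of the regret for one unknown parameter, assuming an unbiased and efficient estimator. The sequence of localizing, exploring, and committing is used for pricing in [13], and our design criterion is a penalized linear optimality criterion [14]. Our lower bound shows that this criterion is the exact limit for all adaptive algorithms in a nonparametric problem.

**Organization.** Section 2 gives the model and the algorithm. Section 3 states the regret bounds, and Section 4 applies them to platooning. All proofs are in the Appendix.

## 2 Formulation and Approach

Let $D=[0,1]^d$. User $i\in\{1,\dots,m\}$ is affected by the coordinates in a nonempty set $I_i$. These sets may overlap, and they cover $\{1,\dots,d\}$. The objective at time $t_k$ is

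$$f(x;t_k)=V(x;t_k)+\sum_{i=1}^m U_i(x_{I_i}),$$

where $V$ is known and $U=(U_1,\dots,U_m)$ is not. After $x_k\in D$ is implemented, user $i$ reports $y_{i,k}=U_i(x_{k,I_i})+\varepsilon_{i,k}$. The noises are independent $N(0,\sigma_i^2)$ variables, with known $\sigma_i>0$.

An algorithm is any possibly randomized rule that chooses $x_k$ from past reports. It may depend on the horizon $T$ and on the prior. Its regret is

$$R_T=\sum_{k=1}^T\Big(\max_{x\in D}f(x;t_k)-f(x_k;t_k)\Big).$$

Until Section 3.3, $V$ is time-invariant, and we write $r(x)=\max_D f-f(x)$. We also write $\|w\|_M^2=w^{\mathsf T}Mw$.

Let $J(x)=\{j:0<x_j<1\}$. Call $f$ *regular* if it has a unique maximizer $x^*$, if $\partial_jf(x^*)\ne0$ for all $j\notin J:=J(x^*)$, and if

$$H:=-\nabla^2_{JJ}f(x^*)\succ0.$$

Put $G=H^{-1}$ and $J_i=J\cap I_i$. Let $E_i:\mathbb R^{J_i}\to\mathbb R^J$ be the coordinate embedding, and write $M_{[i]}=E_i^{\mathsf T}ME_i$. Define

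$$\Psi_H(S)=\frac12\operatorname{tr}(HS)+\frac12\sum_i\sigma_i^2\operatorname{tr}\big(G_{[i]}(S_{[i]})^{-1}\big),\qquad \kappa(H)=\min_{S\succeq0}\Psi_H(S).\tag{1}$$

Users with empty $J_i$ are omitted, $\Psi_H(S)=\infty$ if some $S_{[i]}$ is singular, and $\kappa=0$ if $J$ is empty. By Schur complements, (1) is a semidefinite program. We call $\kappa=\kappa(H)$ the *price of personalization*.

Our algorithm uses the Hölder exponent $\alpha$ of Assumption 1 below, through the parameters

$$\theta=\frac{\alpha}{200},\quad B=\log T,\quad \tau=T^{-1/2+2\theta},\quad u=T^{-3\theta},\quad\rho=T^{-1/25},\quad N=\lceil T^{1-2\theta}\rceil,\quad\lambda^2=\frac{\sqrt T}{2N}.$$

To estimate $f(z)$ with $n$ plays means to implement $z$ for $n$ steps and to add $V(z)$ to the sum of the users' average reports in those steps.

---

**CO-PROBE algorithm** (stop when $T$ steps have been used)

**[S1] Localize.** Let $h_l=2^{-l}$, $\Gamma_l=D\cap h_l\mathbb Z^d$, and $X_0=\Gamma_0$. For $l=0,1,\dots$, up to the first level with $h_l^2\le T^{-1/2+\theta}$:

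- For $l'=0,\dots,l$, estimate $f$ at each remaining point of $X_l$ with $h_{l'}^{-4}$ plays. Discard the points whose estimate is more than $3Bh_{l'}^2$ below the best one.
- Let $X_{l+1}$ consist of the points of $\Gamma_{l+1}$ within $\ell_\infty$ distance $h_l$ of a survivor.

Let $\hat x$ be a survivor of the last level, and let $\hat J=\{j:\rho\le\hat x_j\le1-\rho\}$. If $\hat J$ is empty, commit to $\hat x$.

**[S2] Estimate curvature.** Estimate $-\nabla^2_{\hat J\hat J}f(\hat x)$ by forward second differences of step $\rho/2$, with $\lceil T^{1/3}\rceil$ plays per point. Raise all eigenvalues below $u$ to $u$, and call the result $\hat H$.

**[S3] Probe.** Let $S$ minimize $\Psi_{\hat H}$, defined with $\hat J$ in place of $J$. For each column $v_j$ of $S^{1/2}$, play $\hat x+\lambda v_j$ and $\hat x-\lambda v_j$ for $N$ steps each. Let $z_{ij}$ be the difference of user $i$'s two average reports, divided by $2\lambda$.

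**[S4] Commit.** With $z_i=(z_{ij})_j$, compute

$$w=\hat H^{-1}\Big(\nabla_{\hat J}V(\hat x)+\sum_iE_i(S_{[i]})^{-1}E_i^{\mathsf T}S^{1/2}z_i\Big).$$

Commit to $\hat x+w$ if $\|w\|_{\hat H}^2\le\tau$, and to $\hat x$ otherwise.

---

Vectors indexed by $\hat J$ are padded with zeros. All the decisions lie in $D$ once $T$ is large; for smaller $T$, project them onto $D$.

### 2.1 Description of CO-PROBE

Steps [S1] and [S2] cost $o(\sqrt T)$. The first is successive elimination, in the spirit of [3]. Step [S3] perturbs the decision with scatter matrix $\sqrt T S$ and pays the first term of (1). Step [S4] is a Newton step with least-squares slopes, and its error pays the second term.

The two terms depend on $S$ in different ways. What user $i$ reveals depends only on the block $S_{[i]}$, whereas the cost of probing depends on all of $S$. The remaining entries can therefore be chosen to make the same information cheaper.

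## 3 Regret Bounds

### 3.1 Main result

**Assumption 1.** For some $\alpha\in(0,1]$, the function $V$ and, almost surely, each $U_i$ are of class $C^{2,\alpha}$.

**Assumption 2.** The $U_i$ are independent centered GPs. The reproducing kernel Hilbert space $\mathcal H_i$ of $U_i$ is dense in $C^1([0,1]^{I_i})$.

The squared exponential kernel and the Matérn kernels with $\nu>2$ meet these conditions. For path regularity, see [17]. For density, note that their spectral densities are positive and continuous. Hence $\mathcal H_i$ contains the restrictions of all functions with a smooth, compactly supported Fourier transform, and such functions are dense in the Schwartz space.

**Theorem 1 (Optimal regret).** *Under Assumptions 1–2, $f$ is almost surely regular. Let $A$ be any event determined by $U$.*

*(i) Every sequence of algorithms satisfies*

$$\liminf_{T\to\infty}\frac{\mathbf E[R_T\mathbf 1_A]}{\sqrt T}\ge\mathbf E[\kappa\mathbf 1_A].$$

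*(ii) For CO-PROBE, the limit exists and equality holds. Moreover, $\limsup_T\mathbf E[R_T\mid U]/\sqrt T\le\kappa$ for every fixed $U$ of class $C^{2,\alpha}$ for which $f$ is regular.*

*In particular, the least expected regret is $(\mathbf E\kappa+o(1))\sqrt T$.* ⋄

*Proof.* See Appendices A.3 and A.4.

Since $A$ is arbitrary, no algorithm improves on $\kappa$ on average over any set of utilities of positive prior probability. CO-PROBE does not use the kernels, so knowing them has no first-order value.

**Remark 1.** The constant is unchanged if feedback arrives only every $n_0$ steps, for fixed $n_0$. The lower bound still applies. For the upper bound, hold each decision for $n_0$ steps in [S1]–[S2], and play $\hat x$ between probes in [S3]. The estimates in Appendix A.4 show that this adds $o(\sqrt T)$.

### 3.2 The effect of coupling

Let $c_i=\sigma_i|J_i|$.

**Theorem 2 (Coupling lowers the price).** *For every $H\succ0$,*

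$$\Big(\sum_ic_i^2\Big)^{1/2}\le\kappa(H)\le\sum_ic_i.$$

*The upper bound is an equality if and only if the sets $J_i$ are disjoint and $H$ is block diagonal with respect to them.* ⋄

*Proof.* See Appendix A.2.

When the sets $I_i$ are disjoint, the off-diagonal blocks of $H$ come from $V$ alone. Any engineering coupling at the optimizer then makes the users strictly cheaper to learn. Section 4 shows that the lower bound can be approached. For one user, the two bounds coincide.

**Corollary 1 (Bayesian optimization).** *If $m=1$, and in particular if also $V=0$, the least expected regret is $(\sigma_1\mathbf E|J|+o(1))\sqrt T$.* ⋄

Thus, for one user, the kernel affects the constant only through the expected dimension of the face of $D$ that contains the maximizer.

The next result shows that the design in [S3] is forced. Let $\bar x_T$ be the average decision, and let $\Sigma_T=\sum_{k\le T}(x_k-\bar x_T)(x_k-\bar x_T)^{\mathsf T}$.

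**Theorem 3 (Coordination is necessary).** *Under Assumptions 1–2, suppose that a sequence of algorithms has $\mathbf ER_T/\sqrt T\to\mathbf E\kappa$. Then the distance from $\Sigma_T/\sqrt T$ to the set of minimizers of $\Psi_H$, padded with zeros outside $J\times J$, tends to zero in probability.* ⋄

*Proof.* See Appendix A.5.

### 3.3 Recurrent changes

Suppose now that $V(\cdot;t_k)$ follows a known deterministic schedule among $V_1,\dots,V_p\in C^{2,\alpha}(D)$. A periodic reference sampled at a commensurate rate is an example. Mode $s$ is used $T_s$ times, with $T_s/T\to\pi_s>0$. Let $f_s$, $x_s^*$, and $\kappa_s$ be its objective, maximizer, and price. Let $\mathcal E$ be the event that, for each user $i$, the points $x^*_{1,I_i},\dots,x^*_{p,I_i}$ are distinct.

**Theorem 4 (Recurrent changes).** *Under Assumptions 1–2, for every event $A\subseteq\mathcal E$ determined by $U$,*

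$$\lim_{T\to\infty}\ \inf_{\text{algorithms}}\frac{\mathbf E[R_T\mathbf 1_A]}{\sqrt T}=\mathbf E\Big[\mathbf 1_A\sum_{s=1}^p\sqrt{\pi_s}\,\kappa_s\Big].$$

*The limit is attained by running one copy of CO-PROBE per mode.* ⋄

*Proof.* See Appendix B.

With $p$ equally frequent modes, the constant is $\sqrt p$ times the average static price. Feedback at one operating point has no first-order value at another, even when the utilities are analytic.

## 4 Vehicle Platooning

As in [1], let $x_i$ be the gap in front of vehicle $i$. Thus $d=m$, $I_i=\{i\}$, and

$$V(x;t)=-\tfrac12\|x-x^{\rm ref}(t)\|_Q^2.$$

Take $\sigma_i=\sigma$ and a fixed reference, and consider the event that $x^*$ is interior. Then $H=Q-\operatorname{diag}(U_i''(x_i^*))$. Let $L$ be the path Laplacian, so that $x^{\mathsf T}Lx=\sum_i(x_{i+1}-x_i)^2$ penalizes uneven gaps.

**Corollary 2 (Platoons).** *On this event, the following statements hold.*

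*(a) Suppose that $Q$ is tridiagonal and all $Q_{i,i+1}\ne0$. Choose signs $s_i$ with $s_is_{i+1}Q_{i,i+1}<0$. The unique minimizer in (1) is $vv^{\mathsf T}$, where $v$ is the unique solution of*

$$(Hv)_i=\sigma^2G_{ii}/v_i^3,\qquad s_iv_i>0.$$

*Under any sequence of algorithms as in Theorem 3, the empirical correlation of gaps $i$ and $j$ tends to $s_is_j$ in probability.*

*(b) If $m=2$ and $\varrho=|H_{12}|/\sqrt{H_{11}H_{22}}$, then $\kappa=2\sigma/\sqrt{1+\varrho}$.*

*(c) Suppose that $Q=q_0I+q_1L$ with $q_0,q_1>0$, and that $0<a\le q_0-U_i''(x_i^*)\le b$ for all $i$. With $\ell=\sqrt{1+4q_1/a}$,*

$$\sigma\sqrt{\frac ab\max\Big\{m,\frac{m^2}\ell\Big\}}\ \le\ \kappa\ \le\ \sigma\sqrt{\frac ba\Big(m+\frac{m^2}\ell\Big)}.$$

*(d) For $Q=q_0I+q_1L$ with $q_0,q_1>0$, let the reference cycle through distinct vectors $\bar d_s\mathbf 1$. Then $\mathcal E$ holds almost surely whenever all the $x_s^*$ are interior.* ⋄

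*Proof.* See Appendix C.

For the cost in (c), part (a) says that the whole platoon must stretch and contract together. When $a=b$, the price tends to $\sigma\sqrt m$ as $q_1\to\infty$.

Perturbing the vehicles independently, or one at a time, restricts $S$ to be diagonal. The best value of (1) is then $\sigma\sum_i\sqrt{H_{ii}G_{ii}}\ge\sigma m$, so coupling makes such designs worse. For two vehicles this value is $2\sigma/\sqrt{1-\varrho^2}$. At $\varrho=0.9$ it is about $4.59\sigma$, against about $1.45\sigma$ for the optimal design.

## 5 Conclusions

The first-order cost of personalization is the value of a semidefinite program. A known coupling between users lowers this value, and attaining it requires coordinated exploration.

The results are asymptotic in a known horizon, with $d$, $m$, and $p$ fixed. They impose no computational budget, and the parameters of CO-PROBE were chosen to simplify the proof. We have not determined the optimal constant for an unknown horizon, or that of the algorithm in [1].

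## A Proof of Theorems 1–3

### A.1 Preliminaries

Constants $C$ may change from line to line and do not depend on $T$. The function $\Psi_H$ is lower semicontinuous with compact sublevel sets, so its minimum is attained.

**Lemma 1.** *If $aH_0\preceq H\preceq bH_0$ with $a>0$ and $H_0\succ0$, then*

$$\Psi_H\le\max\{b,1/a\}\Psi_{H_0},\qquad \sqrt{a/b}\,\kappa(H_0)\le\kappa(H)\le\sqrt{b/a}\,\kappa(H_0).$$

*In particular, $\kappa$ is continuous for fixed $J$.*

*Proof.* We have $H\preceq bH_0$ and $H^{-1}\preceq H_0^{-1}/a$. This gives the first claim, and also $\Psi_H(S/\sqrt{ab})\le\sqrt{b/a}\,\Psi_{H_0}(S)$. Exchange $H$ and $H_0$ for the remaining inequality. ∎

We use three facts about the prior; see [18] for Gaussian measures.

First, let $\mathcal B$ be the event that the $C^{2,\alpha}$ norms of $V,U_1,\dots,U_m$ sum to at most $B/d^2$. Fernique's theorem states that an almost surely finite measurable seminorm of a Gaussian element has Gaussian tails. Thus $\Pr(\mathcal B^c)$ decays faster than any power of $T$. On $\mathcal B$, we have $|f|\le B$ and $\|\nabla^2f\|\le B/d$. Moreover, on a ball of radius $2\rho$,

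$$\nabla^2f\text{ varies by }O^*(\rho^\alpha)=O^*(T^{-8\theta})=o(u^2).\tag{2}$$

Second, Assumption 2 makes the variance of $w^{\mathsf T}\nabla f(x)$ positive for all $x\in D$ and all unit $w$. By compactness it is bounded below. Every subvector of $\nabla f(x)$ therefore has a density bounded uniformly in $x$.

Third, for nonzero $\phi\in\mathcal H_i$ we can write $f=f_0+s\phi$, where $s\sim N(0,\|\phi\|_{\mathcal H_i}^{-2})$ is independent of $f_0$.

Put $\zeta=\sqrt{\tau/(4u)}$. Let $\mathcal G$ be the event that the maximizer is unique, that $\operatorname{diam}\{r\le\tau\}\le\zeta$, and that

$$\min\{x_j^*,1-x_j^*\}>2\rho\quad\text{or}\quad|\partial_jf(x^*)|>2\rho\qquad\text{for every }j.\tag{3}$$

Let $n_l$ be the number of points $z\in\Gamma_l$ with $r(z)\le6Bh_l^2$.

**Lemma 2.** *(a) $\mathbf E[n_l\mathbf 1_{\mathcal B}]=O(B^d)$, uniformly in $l$.*

*(b) $\Pr(\mathcal B\setminus\mathcal G)=O^*(u)$.*

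*(c) For large $T$, on $\mathcal B\cap\mathcal G$, the function $f$ is regular and $H\succeq(2u-u^2)I$.*

*Consequently, $f$ is almost surely regular.*

*Proof.* (a) Suppose that $z$ is counted in $n_l$ and that $j\in J(z)$. Both points $z\pm h_le_j$ lie in $D$ and have nonnegative regret. On $\mathcal B$, Taylor's formula gives

$$|\partial_jf(z)|\le7Bh_l.\tag{4}$$

There are at most $Ch_l^{-n}$ grid points with $|J(z)|=n$. Each satisfies (4) for all $j\in J(z)$ with probability at most $(CBh_l)^n$. Sum over $n$.

(b) We first show that, for all $\epsilon,\delta>0$,

$$\Pr\big(\operatorname{diam}\{r\le\epsilon\}>\delta\big)\le C\epsilon/\delta^2.\tag{5}$$

This is a continuous isolation argument, related to [15, Lemma 2.6] and [16]. For each $j$, choose a user with $j\in I_i$ and a function $\phi_j\in\mathcal H_i$ with $\|\nabla\phi_j-e_j\|_1\le1/2$ everywhere. If $\|x-x'\|>\delta$ and $j$ maximizes $|x_j-x_j'|$, then

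$$|\phi_j(x)-\phi_j(x')|\ge\delta':=\delta/(2\sqrt d).$$

Fix $j$, write $f=f_0+s\phi_j$, and condition on $f_0$. The function $\Phi(s)=\max_D(f_0+s\phi_j)$ is convex and $\|\phi_j\|_\infty$-Lipschitz. Its second difference $\Phi(s+a)+\Phi(s-a)-2\Phi(s)$ is nonnegative, and its integral over $s\in\mathbb R$ is at most $2\|\phi_j\|_\infty a^2$.

If two points of $\{r\le\epsilon\}$ have $\phi_j$-values at least $\delta'$ apart, this second difference is at least $a\delta'-2\epsilon$. Take $a=3\epsilon/\delta'$. The set of such $s$ then has length at most $C\epsilon/\delta^2$. Since $s$ has a bounded density, a union bound over $j$ proves (5).

Letting $\epsilon\to0$ in (5) gives almost sure uniqueness. Taking $(\epsilon,\delta)=(\tau,\zeta)$ shows that the diameter condition fails with probability at most $Cu$.

Suppose next that $\mathcal B$ holds and (3) fails at $j$. Round $x^*$ to a nearest point $z$ of the grid with $h_l\in(4\rho,8\rho]$. Then $j\notin J(z)$ and $J(z)\subseteq J(x^*)$. All the derivatives of $f$ at $z$ indexed by $J(z)\cup\{j\}$ are therefore $O(B\rho)$. Counting as in (a), this has probability at most $\sum_nC\rho^{-n}(CB\rho)^{n+1}=O^*(\rho)$. Finally, $\rho\le u$.

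(c) Condition (3) gives nonzero derivatives outside $J$. It also keeps the coordinates in $J$ more than $2\rho$ from the boundary. Let $v$ be a unit eigenvector of $H$ with eigenvalue $h$. Since $\zeta=o(\rho)$, the point $x^*+2\zeta v$ lies in $D$, and it lies outside $\{r\le\tau\}$. By (2), $\tau<2\zeta^2(h+u^2)$. Hence $h>2u-u^2$.

The final assertion follows because $\Pr(\mathcal B\cap\mathcal G)\to1$. ∎

The next lemma changes a slope at one point while having little effect elsewhere.

**Lemma 3.** *Fix $p\in\mathbb N$ and $\eta\in(0,1)$. There is $M(\eta)<\infty$ with the following property. Let $Z\subset[0,1]^{I_i}$ have at most $p$ points, at mutual distances at least $\eta$. For every $z\in Z$ and unit vector $w$, some $\phi\in\mathcal H_i$ satisfies $\|\phi\|_{\mathcal H_i}\le M(\eta)$, $\nabla\phi(z)=w$, and*

$$\phi(x)^2\le(1+\eta)\big(w^{\mathsf T}(x-z)\big)^2\mathbf 1\{\|x-z\|\le\eta\}+2\eta\operatorname{dist}(x,Z)^2\quad\text{for all }x.\tag{6}$$

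*Proof.* Take a smooth $\chi$ with values in $[0,1]$, equal to one near zero and supported in the ball of radius $\eta/2$. Put $\phi_0(x)=\chi(x-z)w^{\mathsf T}(x-z)$. Let $\mathcal L$ map a $C^1$ function to its values on $Z$ and its gradient at $z$. This map is onto. By density, it is a bijection on some finite-dimensional subspace $Y\subset\mathcal H_i$.

For $\psi\in\mathcal H_i$ close enough to $\phi_0$ in $C^1$, the function

$$\phi=\psi+(\mathcal L|_Y)^{-1}\mathcal L(\phi_0-\psi)$$

has $\mathcal L\phi=\mathcal L\phi_0$ and $\sup\|\nabla(\phi-\phi_0)\|<\eta$. Hence $|\phi|\le|\phi_0|+\eta\operatorname{dist}(\cdot,Z)$. Squaring and applying Young's inequality gives (6).

With $\psi$ and $Y$ held fixed, this construction is continuous in $(Z,z,w)$. It therefore works with bounded norm in a neighborhood of each parameter. The parameter set is compact for each cardinality of $Z$, so a finite cover gives $M(\eta)$. ∎

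### A.2 Proof of Theorem 2

The matrix $P_i=G^{1/2}E_i(G_{[i]})^{-1}E_i^{\mathsf T}G^{1/2}$ is an orthogonal projector of rank $|J_i|$. For any $S$ with $\Psi_H(S)<\infty$,

$$t:=\operatorname{tr}(HS)\ge\operatorname{tr}(P_iH^{1/2}SH^{1/2})=\operatorname{tr}\big((G_{[i]})^{-1}S_{[i]}\big).$$

A positive definite $n\times n$ matrix satisfies $\operatorname{tr}X\operatorname{tr}X^{-1}\ge n^2$. Hence $\operatorname{tr}(G_{[i]}(S_{[i]})^{-1})\ge|J_i|^2/t$, and

$$\Psi_H(S)\ge\frac t2+\frac1{2t}\sum_ic_i^2\ge\Big(\sum_ic_i^2\Big)^{1/2}.$$

For the upper bound, take $S=\sum_i\sigma_iG^{1/2}P_iG^{1/2}$. Then $\operatorname{tr}(HS)=\sum_ic_i$, and

$$S_{[i]}=\sigma_iG_{[i]}+\sum_{j\ne i}\sigma_j(E_i^{\mathsf T}GE_j)(G_{[j]})^{-1}(E_j^{\mathsf T}GE_i)\succeq\sigma_iG_{[i]}.$$

Thus $\Psi_H(S)\le\sum_ic_i$, strictly unless $E_i^{\mathsf T}GE_j=0$ for all $i\ne j$. That condition says exactly that the $J_i$ are disjoint and $H$ is block diagonal. In this case, $\Psi_H$ is a sum of single-user criteria, and the $i$th is at least $c_i$ by the lower bound. ∎

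In particular, $\kappa\le\sum_i\sigma_i|I_i|$ for every $J$ and $H$.

### A.3 Proof of Theorem 1(i)

*Step 1: side observations.* For the analysis only, take an infinite sequence of extra noisy reports from all users. Let it visit each point of a countable dense subset of $D$ infinitely often. Almost surely, this sequence determines $U$.

By martingale convergence, its first $\lfloor T^{1/3}\rfloor$ terms provide estimates $\tilde x\in D$, $\tilde J$, $\tilde H\succ0$, and an event $\tilde A$, such that

$$(\tilde x,\tilde J,\tilde H,\mathbf 1_{\tilde A})\to(x^*,J,H,\mathbf 1_A)\quad\text{in probability}.$$

Choose a deterministic $\eta=\eta_T\to0$ slowly enough that, for large $T$, we have $\eta\ge T^{-1/4}$ and $M(\eta)^2\le T^{1/3}$, and that $\Pr(\|\tilde x-x^*\|\le\sqrt\eta/2)\to1$.

Let $\mathcal F$ be generated by these side observations and the algorithm's full history. Define

$$K=\{k\le T:\|x_k-\tilde x\|\le\sqrt\eta\}.$$

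Let $\bar x$ be the mean of the decisions in $K$, or $\tilde x$ if $K$ is empty. Let $S$ be the $\tilde J\times\tilde J$ block of $\sum_{k\in K}(x_k-\bar x)(x_k-\bar x)^{\mathsf T}$. These quantities are $\mathcal F$-measurable.

*Step 2: posterior uncertainty.* The rules for choosing decisions cancel from the likelihood. Given $\mathcal F$, the $U_i$ are therefore independent GPs, with the usual fixed-design posteriors.

Let $\xi_n$ run over user $i$'s observation points, including the side observations. The posterior variance of a directional derivative functional $\mathcal D$ is

$$\min_a\Big\{\big\|\mathcal D-\textstyle\sum_na_n\delta_{\xi_n}\big\|_{\mathcal H_i^*}^2+\sigma_i^2\|a\|^2\Big\}.$$

By Cauchy–Schwarz, every $\phi\in\mathcal H_i$ satisfies

$$\sigma_i^2(\mathcal D\phi)^2\le\operatorname{Var}(\mathcal DU_i\mid\mathcal F)\Big(\sigma_i^2\|\phi\|^2_{\mathcal H_i}+\sum_n\phi(\xi_n)^2\Big).\tag{7}$$

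Apply Lemma 3 with $Z=\{\bar x_{I_i}\}$ and a unit vector $w$ supported on $\tilde J\cap I_i$. By (6), the last factor in (7) is at most $w^{\mathsf T}S'_{[i]}w$, where

$$S'=(1+\eta)S+bI,\qquad b=CT^{1/3}+2\eta^2(T-|K|)+2\eta\sum_{k\le T}\|x_k-\bar x\|^2.\tag{8}$$

Let $\mathcal D$ differentiate at $\bar x_{I_i}$ in a direction $v\in\mathbb R^{\tilde J\cap I_i}$, and take $w$ proportional to $(S'_{[i]})^{-1}v$. Since $v$ is arbitrary, (7) gives

$$\operatorname{Cov}\big(\nabla_{\tilde J\cap I_i}U_i(\bar x_{I_i})\mid\mathcal F\big)\succeq\sigma_i^2(S'_{[i]})^{-1}.\tag{9}$$

Define

$$W=\frac1{2\sqrt T}\Big(\operatorname{tr}(\tilde HS')+T\|\nabla_{\tilde J}f(\bar x)\|^2_{\tilde H^{-1}}\Big).$$

By (9) and the posterior independence of the users,

$$\mathbf E[W\mid\mathcal F]\ge\Psi_{\tilde H}(S'/\sqrt T)\ge\kappa(\tilde H)+\Xi,$$

where $\Xi=\min\{1,\Psi_{\tilde H}(S'/\sqrt T)-\kappa(\tilde H)\}\ge0$.

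Given $\mathcal F$, the variable $W$ is a nonnegative constant plus a sum of squares of Gaussian variables. Every Gaussian variable satisfies $\mathbf EY^4\le3(\mathbf EY^2)^2$, so Minkowski's inequality gives $\mathbf E[W^2\mid\mathcal F]\le3\mathbf E[W\mid\mathcal F]^2$. Scale $W$ down to have conditional mean $\kappa(\tilde H)+\Xi\le C$, and use $\min\{y,\Lambda\}\ge y-y^2/(4\Lambda)$. For every $\Lambda>0$, we obtain

$$\mathbf E[\min\{W,\Lambda\}\mid\mathcal F]\ge\kappa(\tilde H)+\Xi-C/\Lambda.\tag{10}$$

*Step 3: comparison with the regret.* Put

$$r_0(x)=\tfrac12\|x_J-x_J^*\|_H^2-\nabla f(x^*)^{\mathsf T}(x-x^*).$$

By regularity, the linear part of $r_0$ is at least a positive multiple of $\|x_{J^c}-x^*_{J^c}\|$ on $D$. As $x\to x^*$ in $D$, Taylor's formula therefore gives

$$r(x)=(1+o(1))r_0(x),\qquad\tfrac12\|\nabla_Jf(x)\|_G^2\le(1+o(1))r_0(x).\tag{11}$$

Together with uniqueness and compactness, this implies $r(x)\ge\mu\|x-x^*\|^2$ on $D$, for some $\mu=\mu(U)>0$.

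Fix $\Lambda$, and work on the event $R_T\le(\Lambda+1)\sqrt T$. The orders below hold in probability. With probability tending to one, $\tilde J=J$, every decision in $K$ is within $2\sqrt\eta$ of $x^*$, and every other decision is at least $\sqrt\eta/2$ from $x^*$. Quadratic growth then gives

$$\sum_k\|x_k-x^*\|^2=O(\sqrt T),\qquad T-|K|=O(\sqrt T/\eta)=o(T).\tag{12}$$

By Jensen's inequality, $T\|\bar x-x^*\|^2=O(\sqrt T)$. Hence $S=O(\sqrt T)$ and $b=o(\sqrt T)$, so $S'=S+o(\sqrt T)$.

Since $r_0$ is a quadratic polynomial, we have the exact identity

$$\sum_{k\in K}r_0(x_k)=\tfrac12\operatorname{tr}(HS)+|K|\,r_0(\bar x).$$

Put $F=T^{-1/2}\sum_{k\notin K}r(x_k)$. The identity and (11)–(12) yield $W+F\le R_T/\sqrt T+o_P(1)$ on the event under consideration. Therefore, on the whole probability space,

$$\min\{W,\Lambda\}+\min\{F,1\}\le R_T/\sqrt T+o_P(1).$$

The error can be taken in $[0,\Lambda+1]$, so it also vanishes in mean.

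Multiply by $\mathbf 1_A$ and take expectations. In bounded terms, $A$ and the $\mathcal F$-measurable event $\tilde A$ can be exchanged at a cost of $o(1)$. By (10) and the continuity of $\kappa$,

$$\frac{\mathbf E[R_T\mathbf 1_A]}{\sqrt T}\ge\mathbf E\big[\mathbf 1_A(\kappa+\Xi+\min\{F,1\})\big]-\frac C\Lambda-o(1).\tag{13}$$

Let $T\to\infty$ and then $\Lambda\to\infty$. ∎

### A.4 Proof of Theorem 1(ii)

Instantaneous regrets are nonnegative. It therefore suffices to analyze the procedure that completes [S1]–[S3] and then commits for a further $T$ steps. Throughout, $T$ is large.

Let $\mathcal N$ be the event that every estimate made with $n$ plays in [S1]–[S2] has error at most $B/\sqrt n$. There are polynomially many estimates, so $\Pr(\mathcal N^c\mid U)$ decays faster than any power of $T$, uniformly in $U$. Since $R_T\le2T\|f\|_\infty$, the event $\mathcal B^c\cup\mathcal N^c$ contributes $o(1)$ to the expected regret. We work on $\mathcal B\cap\mathcal N$.

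*Step [S1].* Let $x^{(l)}$ be a nearest point of $\Gamma_l$ to $x^*$. Rounding moves only coordinates in $J$, so $r(x^{(l)})\le Bh_l^2$. If $x^{(l)}\in X_l$, it survives all the tests at level $l$, and then $x^{(l+1)}\in X_{l+1}$. By induction, this holds at every level.

Comparison with $x^{(l)}$ shows that a survivor of test $l'$ has regret at most $6Bh_{l'}^2$. Each point thus costs $O(Bh_{l'}^{-2})$ in test $l'$. Also, $|X_0|=2^d$ and $|X_{l+1}|\le5^dn_l$. By Lemma 2(a), the expected cost of [S1] is $O^*(T^{1/2-\theta})$. Furthermore,

$$r(\hat x)=O^*(T^{-1/2+\theta})=o(\tau),\tag{14}$$

and $\hat x$ satisfies (4), at the last level, for all $j\in J(\hat x)$.

*Step [S2].* This step costs $O^*(T^{1/3})$. An exact second difference is an average of the corresponding second derivative. Noise adds $O^*(T^{-1/6}\rho^{-2})=o(u^2)$ to it. By (2), the estimate before raising eigenvalues is within $u^2$ of $-\nabla^2_{\hat J\hat J}f(x)$ whenever $x\in D$ and $\|x-\hat x\|\le\rho$. Since $\hat H\succeq uI$, it follows that $-\nabla^2_{\hat J\hat J}f(x)\preceq(1+u)\hat H$ at these points.

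If $\|v\|_{\hat H}^2=O(\tau)$, then $\|v\|=O(\zeta)\le\rho$. Thus $\hat x\pm v\in D$, and

$$r(\hat x+v)+r(\hat x-v)\le2r(\hat x)+(1+u)\|v\|_{\hat H}^2.\tag{15}$$

*Step [S3].* Both terms of $\Psi_{\hat H}(S)$ are bounded by a constant, by Theorem 2. Since $\lambda^2\le\tau$, inequality (15) applies to each $\lambda v_j$. The cost of probing is at most

$$2dNr(\hat x)+(1+u)N\lambda^2\operatorname{tr}(\hat HS)=\frac{\sqrt T}2\operatorname{tr}(\hat HS)+o(\sqrt T).\tag{16}$$

*Step [S4], outside $\mathcal G$.* By (14)–(15), the committed point has regret at most $3\tau$. By Lemma 2(b), steps [S3]–[S4] contribute only $O^*(uT\tau)=O^*(T^{1/2-\theta})$ in expectation outside $\mathcal G$.

*Step [S4], on $\mathcal G$.* Here $\|\hat x-x^*\|\le\zeta$, so (3) gives $J\subseteq\hat J$. For $j\notin J$, we have $|\partial_jf(\hat x)|\ge2\rho-B\zeta$, which is incompatible with (4). Therefore $\hat x_j\in\{0,1\}$, and so $\hat x_j=x_j^*$. Hence $\hat J=J$, and $e=x^*-\hat x$ is supported on $J$. If $J$ is empty, then $\hat x=x^*$ and there is no further regret.

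Otherwise, Lemma 2(c) shows that no eigenvalue was raised in [S2]. Thus, within distance $\rho$ of $\hat x$,

$$(1-u)\hat H\preceq-\nabla^2_{JJ}f\preceq(1+u)\hat H.\tag{17}$$

It follows that $\|e\|_{\hat H}^2=O(r(\hat x))$ and

$$\|\hat H^{-1}\nabla_Jf(\hat x)-e\|_{\hat H}^2\le u^2\|e\|_{\hat H}^2=o(T^{-1/2}).$$

Condition on $U$ and on steps [S1]–[S2]. The central differences satisfy

$$z_i=S^{1/2}E_i\nabla_{J_i}U_i(\hat x_{I_i})+b_i+\omega_i,$$

where the $\omega_i$ are independent $N(0,\sigma_i^2T^{-1/2}I)$ vectors. Since $\|v_j\|^2\le C/u$, the biases obey

$$\|b_i\|^2=O^*(\tau^{1+\alpha}u^{-3})=O^*(T^{-1/2-87\theta}).$$

The matrix $\hat H^{-1/2}E_i(S_{[i]})^{-1}E_i^{\mathsf T}S^{1/2}$ has squared Frobenius norm $\operatorname{tr}((\hat H^{-1})_{[i]}(S_{[i]})^{-1})=O(1)$. Consequently, $w=e+b'+\omega$, where $\|b'\|_{\hat H}^2=o(T^{-1/2})$ and $\omega$ is centered with

$$\mathbf E\|\omega\|^2_{\hat H}=T^{-1/2}\sum_i\sigma_i^2\operatorname{tr}\big((\hat H^{-1})_{[i]}(S_{[i]})^{-1}\big).\tag{18}$$

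Rejection of the Newton step requires $\|\omega\|_{\hat H}^2\ge\tau/2$. By Markov's inequality, this has probability $O(T^{-2\theta})$. By (14), its expected cost is $O^*(T^{1/2-\theta})$. If the step is accepted, (17) gives $r(\hat x+w)\le\frac{1+u}2\|b'+\omega\|_{\hat H}^2$.

Combining this with (16) and (18), the conditional expected cost of [S3]–[S4] is at most

$$\sqrt T\,\kappa(\hat H)+o(\sqrt T)=\sqrt T\,\kappa(H)+o(\sqrt T).$$

The equality uses (17) and Lemma 1. The error is uniform on $\mathcal B\cap\mathcal N\cap\mathcal G$. Multiplying by $\mathbf 1_A$ and integrating gives the upper bound that matches part (i).

Finally, fix $U$ of class $C^{2,\alpha}$ with $f$ regular. Quadratic growth shows that $\mathcal B\cap\mathcal G$ holds for all large $T$, and that $n_l=O(B^{d/2})$ uniformly in $l$. The same estimates give the conditional statement. ∎

### A.5 Proof of Theorem 3

Take $A$ to be the whole space in (13). Since $\Lambda$ is arbitrary, $\Xi\to0$ and $F\to0$ in probability. Since $R_T/\sqrt T$ is bounded in probability, (12) and $S'=S+o(\sqrt T)$ hold in probability without restriction to an event.

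Lemma 1 now gives $\Psi_H(S'/\sqrt T)\to\kappa$ in probability. The sublevel sets of $\Psi_H$ are compact, so $S/\sqrt T$ approaches its set of minimizers.

It remains to compare $S$ with $\Sigma_T$. Put $\Delta_k=x_k-x^*$. Let $\Delta_k'$ be its projection onto the coordinates in $J$ if $k\in K$, and zero otherwise. Quadratic growth and the linear part of $r_0$ give

$$\sum_k\|\Delta_k-\Delta'_k\|^2=O(F\sqrt T)+O(\sqrt\eta\,R_T)=o(\sqrt T).$$

By (12) and Cauchy–Schwarz, $\Sigma_T$ is within $o(\sqrt T)$ of

$$\sum_k\Delta'_k{\Delta'_k}^{\mathsf T}-\frac1T\Big(\sum_k\Delta'_k\Big)\Big(\sum_k\Delta'_k\Big)^{\mathsf T}.$$

Replacing $1/T$ by $1/|K|$ changes this matrix by $o(\sqrt T)$ and produces $S$, padded with zeros. ∎

## B Proof of Theorem 4

For the upper bound, apply Theorem 1(ii) to each mode, with horizon $T_s$.

For the lower bound, repeat Step 1 of Appendix A.3 for each mode, with common side observations and a common $\eta$. This defines $\tilde x_s$, $\tilde J_s$, $\tilde H_s$, $K_s$, $\bar x_s$, and $S_s$, where $K_s$ contains only steps of mode $s$. Put $K=\bigcup_sK_s$.

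Add to $\tilde A$ the requirement that, for each $i$, the points $\tilde x_{s,I_i}$ are at least $4\sqrt\eta$ apart. Since $A\subseteq\mathcal E$, we still have $\Pr(A\triangle\tilde A)\to0$.

On $\tilde A$, apply Lemma 3 with $Z=\{\bar x_{1,I_i},\dots,\bar x_{p,I_i}\}$ and $z=\bar x_{s,I_i}$. The first term of (6) vanishes at all decisions in $K_{s'}$ with $s'\ne s$. Thus (9) holds at $\bar x_s$ with $S_s'=(1+\eta)S_s+bI$. In the definition (8) of $b$, each $x_k$ is now compared with the mean $\bar x_s$ of its own mode. Set

$$W=\frac1{2\sqrt T}\sum_s\Big(\operatorname{tr}(\tilde H_sS_s')+T_s\|\nabla_{\tilde J_s}f_s(\bar x_s)\|^2_{\tilde H_s^{-1}}\Big).$$

On $\tilde A$,

$$\mathbf E[W\mid\mathcal F]\ge\sum_s\sqrt{T_s/T}\,\Psi_{\tilde H_s}(S'_s/\sqrt{T_s})\ge\sum_s\sqrt{T_s/T}\,\kappa(\tilde H_s).$$

The moment bound behind (10) does not require independent summands, so it still applies. Step 3, applied within each mode, gives $b=o(\sqrt T)$ on the event $R_T\le(\Lambda+1)\sqrt T$, and hence $\min\{W,\Lambda\}\le R_T/\sqrt T+o_P(1)$. Integrate over $A$ as in (13), and let $T\to\infty$ and then $\Lambda\to\infty$. ∎

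## C Proof of Corollary 2

(a) Given $S\succeq0$ with positive diagonal, put $v_i=s_i\sqrt{S_{ii}}$. Then $H_{i,i+1}S_{i,i+1}\ge H_{i,i+1}v_iv_{i+1}$, so $\Psi_H(S)\ge\Psi_H(vv^{\mathsf T})$. Equality forces consecutive Gram vectors of $S$ to be parallel with the prescribed signs, and hence $S=vv^{\mathsf T}$.

On the orthant $s_iv_i>0$, the function

$$\tfrac12v^{\mathsf T}Hv+\tfrac12\sigma^2\sum_iG_{ii}/v_i^2$$

is strictly convex and diverges at the boundary and at infinity. Its unique stationary point solves the stated equations. The assertion on correlations follows from Theorem 3.

(b) The price is invariant under rescaling and reflecting coordinates. We may therefore take $H_{11}=H_{22}=1$ and $H_{12}=-\varrho$. If $\varrho=0$, use Theorem 2. Otherwise, (a) and symmetry give $v_1=v_2$, and

$$\kappa=\min_{t>0}\Big\{(1-\varrho)t+\frac{\sigma^2}{(1-\varrho^2)t}\Big\}=\frac{2\sigma}{\sqrt{1+\varrho}}.$$

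(c) Let $H_0=I+(q_1/a)L$ and $G_0=H_0^{-1}$. Then $aH_0\preceq H\preceq bH_0$. Using $H_0\succeq I$ for the lower bound and multiples of $\mathbf 1\mathbf 1^{\mathsf T}$ for the upper bound,

$$\sigma\sum_i\sqrt{(G_0)_{ii}}\le\kappa(H_0)\le\sigma\sqrt{m\operatorname{tr}G_0}.$$

The eigenvalues of $L$ are $4\sin^2(\pi j/(2m))$ for $0\le j<m$. Therefore

$$\operatorname{tr}G_0\le1+\int_0^m\frac{dy}{1+(\ell^2-1)\sin^2(\pi y/(2m))}=1+\frac m\ell.$$

Also, $(G_0)_{ii}\ge v_i^2/(v^{\mathsf T}H_0v)$ for every nonzero $v$. The choice $v=\mathbf 1$ gives $(G_0)_{ii}\ge1/m$. The choice $v_j=((\ell-1)/(\ell+1))^{|j-i|}$ gives $(G_0)_{ii}\ge1/\ell$, because its quadratic form on the infinite path equals $\ell$. Lemma 1 completes the proof.

(d) This is the monotonicity argument of Topkis [19]. Suppose that $\bar d_s<\bar d_{s'}$, and write $x=x_s^*$ and $x'=x^*_{s'}$. The function $f_s$ is supermodular, and $f_{s'}-f_s$ is increasing in each coordinate. Hence

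$$f_s(x\wedge x')+f_{s'}(x\vee x')\ge f_s(x)+f_{s'}(x').$$

Uniqueness of the maximizers gives $x\le x'$. If $x_i=x_i'$, subtracting the two stationarity conditions gives $(Q(x'-x))_i=q_0(\bar d_{s'}-\bar d_s)>0$. But the left side equals $\sum_{j\ne i}Q_{ij}(x_j'-x_j)\le0$, a contradiction. ∎
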